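# A Short Proof of the Validity of Approximate Rao-Blackwellised Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate Rao-Blackwellised particle filter of Johansen, Whiteley and Doucet attaches a local filter of $M$ particles to each of $N$ top-level particles. It is consistent as $N\to\infty$ for every fixed $M$. The usual proof identifies a target on an extended space and then invokes the convergence theory of particle filters. We replace both stages by one conditional expectation and one variance bound. With multinomial resampling, a positive finite likelihood and proposals that cover the support of the posterior, we obtain convergence in probability at each fixed time, for every integrable test function and uniformly in $M$. The identification of the extended target is the case $N=1$ of the same calculation. For bounded weights and test functions, convergence is almost sure.

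**Keywords:** Monte Carlo Method; Optimal Filtering; Nested Particle Filters; Law of Large Numbers

## 1. INTRODUCTION

Consider a hidden Markov chain with two-component state $u_n=(x_n,z_n)$, initial density $\mu$, transition density $f$ and observation density $g$. Fix the observations $y_1,y_2,\dots$, and write $u_{1:n}=(u_1,\dots,u_n)$. The joint density is

$$
p(u_{1:n},y_{1:n})=\prod_{k=1}^n h_k,\qquad h_1=\mu(u_1)g(y_1|u_1),\quad h_k=f(u_k|u_{k-1})g(y_k|u_k)\ \ (k\ge2).
$$

Let $\gamma_n$ be the measure on paths $u_{1:n}$ with this density, and write $\gamma_n(\varphi)=\int\varphi\,d\gamma_n$. Then $\gamma_n(1)=p(y_{1:n})$, and the posterior is $\eta_n=\gamma_n/\gamma_n(1)$.

A Rao-Blackwellised particle filter simulates the $x$-component and integrates out the $z$-component. When that integral is unavailable it can be estimated by local particle filters, as suggested by Chen et al. [2011]. Johansen et al. [2012] give such an algorithm, the approximate Rao-Blackwellised particle filter (ARBPF). Their main result is that, for any number $M\ge1$ of local particles, the ARBPF is an ordinary particle filter for an extended target from which $\eta_n$ is recovered exactly. It is therefore consistent for $\eta_n$ as the number $N$ of top-level particles grows.

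Their proof follows Andrieu et al. [2010]; see also Chopin et al. [2013]. It writes down the law of all the local particles and ancestor indices, cites the unbiasedness of the local likelihood estimate, and rearranges the resulting density along ancestral lines. Convergence is then taken from Del Moral [2004].

The first stage can be shortened. Unbiasedness follows by induction [Del Moral, 2004, Pitt et al., 2012], and its use inside another filter can be expressed through island Feynman–Kac models [Vergé et al., 2015, Ichard and Vergé, 2015] or proper weighting [Naesseth et al., 2015]. These routes still need two results: an identity for the inner filter and a law of large numbers for the outer one. For unbounded weights, the latter is obtained from limit theorems for triangular arrays [Douc and Moulines, 2008, Rohrbach and Jack, 2022]. The closest work to ours is Del Moral et al. [2014], which studies an array of particles directly. It carries two consistency conditions through three separate operations, in a framework with bounded weights, bounded test functions and both dimensions of the array growing.

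The contribution of this paper is a proof that needs no separate result about either filter. It rests on two observations.

1. Taken alone, each of the $NM$ new particles is produced by an ordinary particle filter step from the pooled previous population. Dependence within a local filter never has to be examined, because an average of numbers in $[0,c]$ lies in $[0,c]$ whatever their joint law.
2. If the error is measured in $L^1$ before normalisation, the part removed by truncation has an exactly known mean. No limit theorem for arrays is then needed.

The ingredients are classical. Unnormalised particle measures and their one-step errors are central to Del Moral [2004]. The cancellation between group weights and within-group weights is discussed by Martino et al. [2017], and truncation is the textbook route to the weak law. The simplification lies in applying them once, to the whole array. Section 2 contains the complete proof, which uses nothing from the later sections.

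## 2. EXACTNESS OF THE APPROXIMATE RAO-BLACKWELLISED PARTICLE FILTER

### 2.1 An Ordinary Particle Filter Step

Abbreviate the two proposal densities by

$$
q_n^x=q^x(x_n|x_{1:n-1},y_{1:n}),\qquad q_n^z=q^z(z_n|x_{1:n},y_{1:n},z_{1:n-1}).
$$

All densities are finite and jointly measurable, and the dominating measures $dx$ and $dz$ are $\sigma$-finite. We make only the usual assumption for importance sampling.

**(A)** For each $n$, $0<p(y_{1:n})<\infty$, and $q_n^xq_n^z>0$ wherever $p(u_{1:n},y_{1:n})>0$.

An ordinary particle filter extends a path by drawing $u_n$ from $q_n^xq_n^z$ and gives it the weight

$$
\omega_n(u_{1:n})=\frac{h_n}{q_n^xq_n^z},
$$

taken to be zero where the denominator vanishes. For a measurable $\varphi$ with values in $[0,\infty]$, and with $0\cdot\infty=0$, the mean of $\omega_n\varphi$ over this extension is

$$
Q_n\varphi(u_{1:n-1})=\int \omega_n\varphi\; q_n^xq_n^z\,dx_n\,dz_n .
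$$

Let $\gamma_0$ be the unit mass on the empty path. By (A),

$$
\gamma_{n-1}(Q_n\varphi)=\gamma_n(\varphi).\tag{1}
$$

### 2.2 Approximate Rao-Blackwellised Particle Filter

At time $n$ the ARBPF holds an $N\times M$ array of paths $U_n^{ij}$ of length $n$. The paths in row $i$ share their $x$-component and make up the $i$th local filter. There are top-level weights $W_n^{x,i}$ and local weights $W_n^{z,ij}$. At time $0$ all paths are empty and all weights are uniform.

**Algorithm 1 (ARBPF).** At each time $n\ge1$, perform steps 1–3 independently for $i=1,\dots,N$, and then step 4.

1. Draw a row $A^i$ with probabilities $(W_{n-1}^{x,a})_a$.
2. Draw $X_n^i$ from $q_n^x$, given the $x$-path of that row.
3. Independently for $j=1,\dots,M$, draw $B^{ij}$ with probabilities $(W_{n-1}^{z,A^ib})_b$. Draw $Z_n^{ij}$ from $q_n^z$, given $U_{n-1}^{A^iB^{ij}}$ and $X_n^i$. Append $(X_n^i,Z_n^{ij})$ to that path to form $U_n^{ij}$.
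4. Set
$$
w_n^{x,i}=\frac1M\sum_j\omega_n(U_n^{ij}),\qquad
W_n^{x,i}=\frac{w_n^{x,i}}{\sum_k w_n^{x,k}},\qquad
W_n^{z,ij}=\frac{\omega_n(U_n^{ij})}{Mw_n^{x,i}}.
$$

A vector of zero weights is normalised to the uniform distribution, so the algorithm is always defined.

This is Algorithm 2 of Johansen et al. [2012] with multinomial resampling, the case that they analyse. Their unnormalised local weight is $q_n^x\omega_n$. The factor $q_n^x$ is constant along a row, so it cancels in $W_n^{z,ij}$, and they divide it out in $w_n^{x,i}$.

The estimates of $\eta_n$, $p(y_{1:n})$ and $\gamma_n$ are

$$
\eta_n^N=\sum_{i,j}W_n^{x,i}W_n^{z,ij}\,\delta_{U_n^{ij}},\qquad
\widehat p_n=\prod_{k=1}^n\frac1N\sum_i w_k^{x,i},\qquad
\gamma_n^N=\widehat p_n\,\eta_n^N .
$$

In particular $\gamma_0^N=\gamma_0$. Both normalisations in step 4 cancel, even when some weights vanish, and leave

$$
\gamma_n^N(\varphi)=\widehat p_{n-1}\,\frac1N\sum_{i=1}^N\Big[\frac1M\sum_{j=1}^M(\omega_n\varphi)(U_n^{ij})\Big].\tag{2}
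$$

Now regard a row, with all the draws in its history, as one particle. Algorithm 1 is then by definition an ordinary particle filter: step 1 resamples, steps 2–3 propose, and $w_n^x$ is the incremental weight. Its proposal law $q_n$ is the law of a run with $N=1$. Dropping the row index, its *extended target* is

$$
\pi_n\propto w_1^x\cdots w_n^x\;q_n .
$$

We adjoin to $\pi_n$ an index $L$ which, given the run, equals $j$ with probability $W_n^{z,j}$.

### 2.3 Validity of the Algorithm

Johansen et al. [2012] state their result in prose, without specifying a mode of convergence. The following precise form needs no boundedness or higher moments.

**Theorem 1.** *Assume (A) and run Algorithm 1. Fix $n\ge1$ and a real function $\varphi$ with $\eta_n(|\varphi|)<\infty$.*

*(i) For all $N,M\ge1$, $\ \mathbb E\,\gamma_n^N(\varphi)=\gamma_n(\varphi)$.*

*(ii) For every $M\ge1$, the extended target $\pi_n$ has normalising constant $p(y_{1:n})$. Under $\pi_n$, the path $U_n^L$ has density $p(x_{1:n},z_{1:n}|y_{1:n})$, and so the $x$-path has density $p(x_{1:n}|y_{1:n})$.*

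*(iii) As $N\to\infty$, for every $\varepsilon>0$,*

$$
\sup_{M\ge1}\mathbb E\big|\gamma_n^N(\varphi)-\gamma_n(\varphi)\big|\to0,\qquad
\sup_{M\ge1}\mathbb P\big(|\eta_n^N(\varphi)-\eta_n(\varphi)|>\varepsilon\big)\to0 .
$$

**Proof.** By linearity it suffices to treat integrable $\varphi$ with values in $[0,\infty]$.

*One Step.* Condition on the history $\mathcal F_{n-1}$ of the algorithm up to time $n-1$. The parent of $U_n^{ij}$ is the entry $(a,b)$ with probability $W_{n-1}^{x,a}W_{n-1}^{z,ab}$, so it has law $\eta_{n-1}^N$. Given the parent, the appended state has density $q_n^xq_n^z$. Hence every term $(\omega_n\varphi)(U_n^{ij})$ in (2) has conditional mean $\eta_{n-1}^N(Q_n\varphi)$, and

$$
\mathbb E\big[\gamma_n^N(\varphi)\,\big|\,\mathcal F_{n-1}\big]=\gamma_{n-1}^N(Q_n\varphi).\tag{3}
$$

Part (i) follows from (1) and (3) by induction on $n$.

*Marginal and Joint Target Distributions.* When $N=1$, part (i) reads

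$$
\mathbb E_{q_n}\Big[w_1^x\cdots w_n^x\sum_jW_n^{z,j}\varphi(U_n^j)\Big]=\gamma_n(\varphi).
$$

Taking $\varphi=1$ gives the normalising constant. Dividing by it gives $\mathbb E_{\pi_n}\varphi(U_n^L)=\eta_n(\varphi)$, which is (ii).

*Consistency.* Put $D_n(\varphi)=\gamma_n^N(\varphi)-\gamma_{n-1}^N(Q_n\varphi)$. For $c>0$ write $\varphi=\varphi'+\varphi''$, where

$$
\varphi'=\varphi\,\mathbf 1\{\omega_n\varphi\le c\},\qquad \varphi''=\varphi\,\mathbf 1\{\omega_n\varphi>c\}.
$$

For $\varphi'$, the $N$ brackets in (2) lie in $[0,c]$ and are independent given $\mathcal F_{n-1}$. By (3), $D_n(\varphi')$ is conditionally centred, and its conditional standard deviation is at most $\widehat p_{n-1}c/\sqrt N$. Moreover $\mathbb E\,\widehat p_{n-1}=\gamma_{n-1}(1)$ by (i).

For $\varphi''$, the two terms of $D_n(\varphi'')$ are nonnegative, and each has mean $\gamma_n(\varphi'')$ by (i) and (1). Therefore

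$$
\mathbb E|D_n(\varphi)|\le\frac{c\,\gamma_{n-1}(1)}{\sqrt N}+2\gamma_n\big(\varphi\,\mathbf 1\{\omega_n\varphi>c\}\big).\tag{4}
$$

The right side does not involve $M$. With $c=N^{1/4}$ it tends to zero, by dominated convergence. By (1),

$$
\gamma_n^N(\varphi)-\gamma_n(\varphi)=D_n(\varphi)+\big[\gamma_{n-1}^N(Q_n\varphi)-\gamma_{n-1}(Q_n\varphi)\big],\tag{5}
$$

and $Q_n\varphi$ is $\gamma_{n-1}$-integrable. Induction from $\gamma_0^N=\gamma_0$ gives the first limit in (iii). The second follows by Markov's inequality, since $\gamma_n(1)>0$ and $\eta_n^N(\varphi)=\gamma_n^N(\varphi)/\gamma_n^N(1)$ whenever the denominator is positive. ∎

## 3. EXTENSIONS AND VARIATIONS

The same calculation gives several refinements. Assumption (A) remains in force.

### 3.1 Rates and Almost Sure Convergence

Without further assumptions, almost sure convergence can fail even for ordinary sequential Monte Carlo [Rohrbach and Jack, 2022]. It holds here under the customary boundedness conditions.

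**Proposition 2.** *Suppose that $\omega_k\le C_k<\infty$ for $k\le n$ and that $0\le\varphi\le1$. Put $C=C_1\cdots C_n$. Then Algorithm 1 satisfies, for all $N,M\ge1$ and $\varepsilon>0$,*

$$
\mathbb P\big(|\eta_n^N(\varphi)-\eta_n(\varphi)|>\varepsilon\big)\le4n\exp\Big(-\frac{N\varepsilon^2p(y_{1:n})^2}{2n^2C^2}\Big).
$$

*Hence the error is $O(N^{-1/2})$ in every $L^r$ with $r<\infty$, uniformly in $M$, and tends to zero almost surely along any sequence $M=M(N)$.*

**Proof.** Iterating (5) gives

$$
\gamma_n^N(\varphi)-\gamma_n(\varphi)=\sum_{k=1}^nD_k(Q_{k+1}\cdots Q_n\varphi).
$$

We have $\widehat p_{k-1}\le C_1\cdots C_{k-1}$ and $Q_{k+1}\cdots Q_n\varphi\le C_{k+1}\cdots C_n$. So by (2) and (3), given $\mathcal F_{k-1}$, the $k$th term is the centred average of $N$ independent variables in $[0,C]$. The inequality of Hoeffding [1963] states that such an average exceeds $t$ in absolute value with probability at most $2e^{-2Nt^2/C^2}$. Also,

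$$
\gamma_n(1)\big[\eta_n^N(\varphi)-\eta_n(\varphi)\big]=\big[\gamma_n^N(\varphi)-\gamma_n(\varphi)\big]-\eta_n^N(\varphi)\big[\gamma_n^N(1)-\gamma_n(1)\big].
$$

A union bound over the $2n$ terms, with $t=\varepsilon\gamma_n(1)/(2n)$, proves the inequality. The remaining claims follow by integrating it and by the Borel–Cantelli lemma. ∎

### 3.2 Selecting One Local Trajectory

Part (ii) suggests keeping one path from each row. Draw indices $L^i$ with probabilities $(W_n^{z,ij})_j$, independently given $\mathcal F_n$, and put

$$
\check\eta_n^N(\varphi)=\sum_iW_n^{x,i}\varphi(U_n^{iL^i}),\qquad \check\gamma_n^N=\widehat p_n\check\eta_n^N .
$$

These estimates also satisfy (i) and (iii). Indeed, for integrable $\varphi\ge0$, the mean of $\check\gamma_n^N(\varphi)$ given $\mathcal F_n$ is $\gamma_n^N(\varphi)$. If $\omega_n\varphi^2\le c$, its conditional variance is at most

$$
\frac{\widehat p_{n-1}^{\,2}}{N^2}\sum_iw_n^{x,i}\,\frac1M\sum_j(\omega_n\varphi^2)(U_n^{ij})\le\frac{c\,\widehat p_{n-1}\widehat p_n}{N}.
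$$

For general integrable $\varphi\ge0$, splitting as in (4) and applying the Cauchy–Schwarz inequality gives

$$
\mathbb E|\check\gamma_n^N(\varphi)-\gamma_n^N(\varphi)|\le\sqrt{c\,\gamma_{n-1}(1)\gamma_n(1)/N}+2\gamma_n\big(\varphi\,\mathbf 1\{\omega_n\varphi^2>c\}\big).
$$

This tends to zero with $c=\sqrt N$, and we normalise as before.

### 3.3 The Density of the Extended Target

Johansen et al. [2012] also display the density of $\pi_n$, which is useful in particle Markov chain Monte Carlo. Theorem 1 does not need it, but we recover it for completeness by the calculation of Andrieu et al. [2010].

Take $N=1$. Put $r_1^j=q_1^z(U_1^j)$. For $m\ge2$ put $r_m^j=W_{m-1}^{z,b}\,q_m^z(U_m^j)$, where $b$ indexes the parent of $U_m^j$. Then $q_n$ has density $\prod_m\big(q_m^x\prod_jr_m^j\big)$.

To obtain the density of $\pi_n$ at $L=l$, multiply by $W_n^{z,l}\prod_mw_m^x/p(y_{1:n})$. Let $b_m$ index the time-$m$ ancestor of $U_n^l$, with $b_n=l$. Since $w_m^xW_m^{z,j}=\omega_m(U_m^j)/M$, the factors along this line combine, by (A), to

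$$
W_n^{z,l}\prod_{m=1}^n w_m^xq_m^xr_m^{b_m}=\prod_{m=1}^n\frac{(\omega_mq_m^xq_m^z)(U_m^{b_m})}{M}=\frac{p(U_n^l,y_{1:n})}{M^n}.
$$

The density is therefore

$$
\frac{p(U_n^l|y_{1:n})}{M^n}\prod_{m=1}^n\prod_{j\ne b_m}r_m^j .
$$

Summing over $l$ gives the density without the index $L$.

### 3.4 Other Resampling Schemes

Fix $\tau\in(0,1]$. Suppose that the resampling at time $n$ produces parents $\widetilde U^{ij}$, with a common $x$-path in each row, together with probability vectors $(v^i)_i$ and $(v^{ij})_j$ of weights carried forward. Assume that:

- $(v^i)_i$ is $\mathcal F_{n-1}$-measurable and $\sum_i(v^i)^2\le1/(\tau N)$;
- the rows $(v^{ij},\widetilde U^{ij})_j$ are independent given $\mathcal F_{n-1}$;
- $\mathbb E\big[\sum_{i,j}v^iv^{ij}\delta_{\widetilde U^{ij}}\,\big|\,\mathcal F_{n-1}\big]=\eta_{n-1}^N$.

Extend the paths as before. The usual weight update replaces (2) by

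$$
\gamma_n^N(\varphi)=\widehat p_{n-1}\sum_iv^i\Big[\sum_jv^{ij}(\omega_n\varphi)(U_n^{ij})\Big],
$$

with $\widehat p_n=\gamma_n^N(1)$ and $\gamma_n^N=\widehat p_n\eta_n^N$. The third condition gives (3), and the first two give (4) with $\tau N$ in place of $N$. Parts (i) and (iii) of Theorem 1 follow unchanged.

Locally, this permits any unbiased scheme run independently in each row, including systematic resampling. A row may also skip resampling according to its own weights. At the top level it permits multinomial, stratified or residual resampling, which may be skipped whenever the effective sample size $1/\sum_i(W_{n-1}^{x,i})^2$ is at least $\tau N$. Top-level systematic resampling makes the rows dependent and is not covered.

## 4. EXAMPLE

Johansen et al. [2012] simulate a planar Gaussian random walk observed in Gaussian noise, with all covariances equal to the identity and the prior as proposal. Consider Algorithm 1 for this model. Assumption (A) holds and $\omega_n=g(y_n|u_n)\le1/(2\pi)$, so Proposition 2 applies. Their test function, the coordinate $x_n$, is unbounded but integrable, so Theorem 1 applies to it.

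The example also shows that increasing $M$ cannot in general improve on the order $N^{-1/2}$ for the likelihood estimate. At time $1$,

$$
\mathbb E\big[\widehat p_1\,\big|\,X_1^1,\dots,X_1^N\big]=\frac1N\sum_ip(y_1|X_1^i).
$$

Jensen's inequality gives, for every $M$,

$$
\mathbb E|\widehat p_1-p(y_1)|\ge\mathbb E\Big|\frac1N\sum_ip(y_1|X_1^i)-p(y_1)\Big|.
$$

The summands are independent, identically distributed, bounded and nonconstant. By the central limit theorem, the right side is at least a positive multiple of $N^{-1/2}$ for large $N$.

## REFERENCES

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B*, 72(3):269–342, 2010.

T. Chen, T. Schön, H. Ohlsson, and L. Ljung. Decentralized particle filter with arbitrary state decomposition. *IEEE Trans. Sig. Proc.*, 59(2):465–478, 2011.

N. Chopin, P. Jacob, and O. Papaspiliopoulos. SMC²: an efficient algorithm for sequential analysis of state space models. *J. R. Stat. Soc. Ser. B*, 75(3):397–426, 2013.

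P. Del Moral. *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, New York, 2004.

P. Del Moral, E. Moulines, J. Olsson, and C. Vergé. Convergence properties of weighted particle islands with application to the double bootstrap algorithm. arXiv:1410.4231, 2014.

R. Douc and E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Stat.*, 36(5):2344–2376, 2008.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.*, 58:13–30, 1963.

C. Ichard and C. Vergé. Introduction to labeled island particle models and their asymptotic properties. arXiv:1503.07316, 2015.

A. M. Johansen, N. Whiteley, and A. Doucet. Exact approximation of Rao-Blackwellised particle filters. In *Proc. 16th IFAC Symposium on System Identification*, 2012.

L. Martino, V. Elvira, and G. Camps-Valls. Group importance sampling for particle filtering and MCMC. arXiv:1704.02771, 2017.

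C. A. Naesseth, F. Lindsten, and T. B. Schön. Nested sequential Monte Carlo methods. arXiv:1502.02536, 2015.

M. K. Pitt, R. S. Silva, P. Giordani, and R. Kohn. On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *J. Econometrics*, 171(2):134–151, 2012.

P. B. Rohrbach and R. L. Jack. Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108, 2022.

C. Vergé, C. Dubarry, P. Del Moral, and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. and Comput.*, 25(2):243–260, 2015.
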